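# How Fast Can Global Extremum Seeking Settle? An Exact Series Test for MISO Hammerstein Systems with Linearly Parameterized Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the input applied to a multi-input single-output (MISO) Hammerstein system can approach the global minimizers of its nonconvex steady-state cost. The stable linear dynamics are unknown, and the noise is independent and centered, with bounded variance. The cost belongs to a known σ-compact class of functions with polynomial growth and bounded near-optimal sets. We prescribe an envelope $\rho_k$ for the instantaneous loss and an order $r_k\le\rho_k$ for the time-averaged loss, where $r_k$ decays regularly and no faster than $k^{-\beta}$ for some $\beta<1/2$. For classes contained in a finite-dimensional space, one controller meets both targets almost surely if and only if an explicit family of series diverges. If one series converges, a single slow sensor mode rules out any guaranteed success probability above $1/2$. For polynomials of degree at most $\mu$ on $\mathbb R^m$, with $\mu\ge4$ even, the test reads $\sum_k r_k\rho_k^{\mu-1}=\infty$. Faster settling can therefore force a larger cumulative loss. For possibly infinite-dimensional classes of smooth costs with polynomially bounded derivatives, we determine the attainable power laws in this range up to a boundary line. The results are asymptotic, and computational efficiency is not claimed.

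*Keywords:* Extremum seeking control; MISO Hammerstein systems; global optimization; almost sure convergence rates; fundamental limits.

## 1. Introduction

Extremum seeking control (ESC) optimizes a running plant by perturbing its input and observing its output [2]. Every perturbation is applied to the plant, so it matters that the input itself settles, and not only an internal estimate. Vanishing stochastic dithers serve this purpose [3]. Chen, Gao and Tan [1] combine them with expanding truncations for nonconvex MISO Hammerstein systems, in which several objectives are observed through unknown sensor dynamics. Their target is the set of stationary points, and they give no rate.

For a global minimizer, settling competes with the need to rule out a better operating point elsewhere. Existing methods relax one of these demands. The ESC schemes in [4, 5] converge to a neighborhood, under structural conditions on the cost. Noisy random search has a convergent estimate, with rates, but keeps sampling the whole domain [6]. Pronzato [7] proves that the time-averaged performance becomes optimal in linear regression models. Hajek [8] gives an exact series test for annealing, but it concerns exact evaluations, a finite state space and convergence in probability.

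The closest rate result that we know is due to Liu, Li, Wang and Yang [9]. For static linear models with known parameter and noise bounds, they keep the instantaneous loss of order $k^{-1/2}$, up to logarithms, with a prescribed probability less than one. We show that this rate can be out of reach when success is required with probability one, or when the sensor dynamics are unknown, and we determine what replaces it.

Our contributions, under the assumptions and for the range of targets in Section 2, are the following.

1. **An exact test.** For any class in a finite-dimensional space of continuous functions, a series test decides which instantaneous and average losses are jointly attainable (Theorem 1). There is no logarithmic gap. When the test fails, no controller can guarantee a success probability above $1/2$ on second-order plants.
2. **A trade-off law.** For smooth classes, the attainable power laws $(k^{-\kappa},k^{-\lambda})$ are bounded by the line $\lambda+(2\theta-1)\kappa=1$, where $\theta$ is an order of contact between costs (Theorem 2).
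3. **Explicit thresholds.** For quartic costs on $\mathbb R^m$, the best exponent of the instantaneous loss is $1/4$, and it forces a cumulative loss with exponent $3/4$. Bringing the latter down toward $1/2$ lowers the former toward $1/6$. We also treat higher degrees, input constraints and source seeking.

Several ingredients have earlier origins. The role of alternative models that look alike at the optimal action is known from adaptive control and structured bandits [10, 11]. The possibility of learning a global optimum from local experiments appears in [12]. A different trade-off, between cumulative loss and the quality of a final recommendation, is proved in [13]. Our controller uses elimination as in [9], barycentric spanners [14] reweighted by estimated losses [15], and resets modeled on expanding truncations [16]. The use of compactness for almost sure decisions is in the spirit of [17].

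Reaching the exact threshold requires one further step. There, information about distant inputs may accumulate arbitrarily slowly, whereas the standard consistency condition for closed-loop least squares requires it to outgrow a logarithm [18]. We avoid this loss by making every experiment twice and withholding the second record from the feedback loop until a reset is decided.

Section 2 states the problem, and Section 3 constructs the controller. Section 4 proves the main results. Section 5 evaluates the test in examples, and Section 6 concludes. The probabilistic estimates are in the appendix.

## 2. Problem Formulation

### 2.1. *MISO Hammerstein systems and cost classes*

Let $U\subset\mathbb R^m$ be closed with $0\in U$, and put $U_n=\{u\in U:\|u\|\le n\}$. We use the model of [1], with the input index shifted by one:

$$x_k=Ax_{k-1}+BJ(u_k),\qquad z_k=Cx_k+e_k,\qquad k\ge1. \tag{1}$$

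Here $J:U\to\mathbb R^l$, the output is scalar, and $x_0$ is deterministic. A controller chooses $u_k\in U$ as a measurable function of $z_1,\dots,z_{k-1}$ and of a random seed independent of the noise.

**Assumption 1.** All eigenvalues of $A$ lie in the open unit disk. The map $J$ is continuous, with $\|J(u)\|=O(1+\|u\|^\nu)$ for some $\nu\ge0$.

**Assumption 2.** The $e_k$ are independent, with $\mathrm Ee_k=0$ and $\mathrm Ee_k^2\le\sigma^2<\infty$.

The controller knows none of $A,B,C,J,x_0,l,\nu,\sigma$, nor the state dimension. The steady-state cost is

$$Q(u)=GJ(u),\qquad G=C(I-A)^{-1}B. \tag{2}$$

For a function $f$ on $U$, write $f^*=\inf_Uf$ and $\Delta_f=f-f^*$. We call $\Delta_f$ the *loss*.

**Assumption 3.** The cost $Q$ belongs to a known class $\mathcal F\subset C(U)$, which is a countable union of compact sets for locally uniform convergence. Each $f\in\mathcal F$ has at most polynomial growth, is bounded below, and has a bounded sublevel set $\{\Delta_f\le c\}$ for some $c>0$.

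Plants satisfying Assumptions 1–3 are called *admissible*. They include the *static* plants $z_k=f(u_k)+e_k$ with $f\in\mathcal F$.

**Remark 1.** The countable union allows the size of the cost and the location of its minimizers to have no known bound. Minimizers need not be unique or isolated. The sublevel condition holds for coercive costs, and for all continuous costs when $U$ is compact.

### 2.2. *Settling specifications*

**Condition 1.** The sequences $\rho_k\ge r_k>0$ are nonincreasing and tend to zero. For some $\beta\in(0,1/2)$, we have $r_{2k}\ge2^{-\beta}r_k$ for all large $k$.

**Control objective:** The applied input should satisfy

$$\limsup_{k\to\infty}\frac{\Delta_Q(u_k)}{\rho_k}\le1,\qquad \frac1k\sum_{i=1}^k\Delta_Q(u_i)=O(r_k). \tag{3}$$

The implied constant may depend on the plant and the sample path. We call $(\rho,r)$ *attainable* if a single controller achieves (3) almost surely on every admissible plant.

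**Remark 2.** By Assumption 3, the first requirement drives $u_k$ to the set of global minimizers of $Q$. If all entries of $G$ are positive, these are Pareto optimal for $J$, without any convexity assumption. Proposition 4 shows that the restriction on $\beta$ is natural.

Call $(f,g)\in\mathcal F^2$ a *rival pair* if $g^*<f^*$. For $\eta>0$, define

$$W_k^\eta(f,g)=\min\left\{1,\ \sup_{u:\ \Delta_f(u)<(1+\eta)\rho_k}\frac{r_k\,(f(u)-g(u))^2}{r_k+\Delta_f(u)}\right\}. \tag{4}$$

This quantity is nonincreasing in $k$. It measures the evidence against $g$ that the controller can afford at time $k$ when the cost is $f$. The envelope restricts which inputs may be used, and the average target allows an input $u$ for a fraction of time of order $r_k/(r_k+\Delta_f(u))$.

## 3. ESC Using Loss-Weighted Perturbations

### 3.1. *Probing and elimination*

The controller fits the cost in nested finite-dimensional spaces $V_1\subset V_2\subset\cdots\subset C(U)$, of dimensions $d_n\ge1$. For a linearly parameterized class, all these spaces will be equal.

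**Condition 2.** We have $d_n=O(2^{\delta n})$ with $0\le3\delta<1-2\beta$. Every $f\in\mathcal F$ satisfies
$$\operatorname{dist}_n(f):=\min_{h\in V_n}\max_{U_n}|f-h|=O(2^{-n}).$$
For every rival pair and every $\eta>0$,

$$\limsup_{N\to\infty}\ d_N^{-6}\sum_{k\le2^N}W_k^\eta(f,g)=\infty. \tag{5}$$

*Stage* $n$ consists of the times $2^n\le k<2^{n+1}$. Put
$$\bar\rho_n=\rho_{2^{n+1}},\qquad \bar r_n=r_{2^{n+1}},\qquad T_n=\lfloor2^n/(2d_n)\rfloor.$$
Choose $n_0\ge1$ such that $T_n\ge1$ for $n>n_0$, and apply the input $0$ before stage $n_0+1$. The stages $n_{j-1}<n\le n_j$ form *epoch* $j$, where the integers $n_0<n_1<\cdots$ are fixed in Section 3.2. Let $j(n)$ be the epoch containing stage $n$. Then $j(n)\le n$ and $j(n)\to\infty$.

At the start of stage $n$, the controller holds a nonempty compact set $S_n\subset U_n$ and a continuous loss estimate $a_n:S_n\to[0,\infty)$, which vanishes at a point $\hat u_n$. Initially, and after each reset, $S_n=U_n$, $a_n=0$ and $\hat u_n=0$. Define
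$$p_n(u)=\frac{\bar r_n}{\bar r_n+a_n(u)}.$$

**Design.** Choose $v_{n,1},\dots,v_{n,d_n}\in S_n$ such that
$$\sqrt{p_n(u)}\,|h(u)|\le\sum_i\sqrt{p_n(v_{n,i})}\,|h(v_{n,i})|\qquad(h\in V_n,\ u\in S_n).$$
To obtain such points, take a basis of the space of functions $\sqrt{p_n}\,h$ on $S_n$ and maximize the absolute value of its evaluation determinant. By Cramer's rule, the associated Lagrange functions are bounded by one. Add arbitrary points if this space has dimension less than $d_n$.

Set $t_{n,i}=\lceil T_np_n(v_{n,i})\rceil\le T_n$ and $|h|_n^2=\sum_it_{n,i}h(v_{n,i})^2$. Since $T_n\ge2^n/(4d_n)$, the Cauchy–Schwarz inequality gives

$$2^np_n(u)h(u)^2\le4d_n^2\,|h|_n^2\qquad(h\in V_n,\ u\in S_n). \tag{6}$$

Also, $|h|_n\le2^{n/2}\max_{U_n}|h|$ for every continuous $h$.

**Measurement.** The stage begins with two passes, each made of $d_n$ slots of length $T_n$. In slot $i$ of either pass, hold the input at $v_{n,i}$ for the first $t_{n,i}$ steps. At all other times in the stage, apply $\hat u_n$.

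Let $Y_{n,i}$ and $Y'_{n,i}$ be the average outputs over the two holds, rounded to multiples of $2^{-n}$. All decisions use only these countably valued data. Any fixed rule for making the choices in this section therefore gives a measurable controller.

**Elimination.** Let $\hat Q_n\in V_n$ minimize $\sum_it_{n,i}(Y_{n,i}-h(v_{n,i}))^2$ over $h\in V_n$. Let $\ell_n$ be its minimum on $S_n$, attained at $\hat u_{n+1}$. Unless a reset occurs, put

$$a_{n+1}=\hat Q_n-\ell_n,\qquad S_{n+1}=\left\{u\in S_n:\ a_{n+1}(u)\le\Big(1+\frac2{j(n+1)}\Big)\bar\rho_{n+1}\right\}. \tag{7}$$

**Remark 3.** Holding the input is what exposes the steady-state cost. With an independent centered dither $w_k$ at every step, as in [1], only the middle term of $z_k=CAx_{k-1}+CBJ(u_k)+e_k$ is correlated with $w_k$. Demodulation then estimates a smoothed gradient of $CBJ$, whose stationary points can differ from those of $GJ$. We do not use the convergence analysis of [1].

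### 3.2. *Resets with expanding model sets*

Write $\mathcal F$ as an increasing union of compact sets $K_j^0$. Let $K_j$ consist of those $f\in K_j^0$ for which

$$f\ge\min_{U_j}f+\frac1j\ \text{ on }U\setminus U_j,\qquad \operatorname{dist}_n(f)\le j2^{-n}\ \text{ for all }n. \tag{8}$$

These conditions are closed. Thus the $K_j$ are compact and increase to $\mathcal F$, and $f^*=\min_{U_j}f$ is continuous on $K_j$.

Choose $n_j>n_{j-1}$ so large that every $(f,g)\in K_j^2$ with $g^*\le f^*-1/j$ satisfies

$$\sum_{n=n_{j-1}+1}^N2^nW_{2^{n+1}}^{1/j}(f,g)>208\,j^2d_N^6\quad\text{for some }N\in(n_{j-1},n_j]. \tag{9}$$

To see that this is possible, note that monotonicity gives
$$\sum_{k\le2^N}W_k^\eta\le3+2\sum_{n=1}^N2^nW^\eta_{2^{n+1}}.$$
By (5), each such pair satisfies the inequality in (9) for some $N$. The function $W_k^\eta$ is lower semicontinuous on $K_j^2$, because the constraint in (4) is strict. Each $N$ therefore serves a relatively open set of pairs, and compactness gives a finite subcover.

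For a stage $N$ in epoch $j$, put
$$\|h\|_N^2=\sum_{n=n_{j-1}+1}^N|h|_n^2.$$
Let $\tilde Q_N\in V_N$ be a least squares fit, with weights $t_{n,i}$, to the second-pass data $Y'_{n,i}$ of these stages. Call $N$ a *checkpoint* if $N=n_j$ or $d_{N+1}>d_N$.

**Reset rule.** At the end of epoch $j$, reset if some $g\in K_j$ satisfies

$$g^*\le\ell_{n_j}-\frac2j,\qquad \|g-\tilde Q_N\|_N\le jd_N^2\ \text{ at every checkpoint }N\text{ of the epoch}. \tag{10}$$

Thus the search reopens when a substantially better optimum is still compatible with the withheld data. The second-pass data of an epoch have no influence on the inputs of that epoch.

## 4. Convergence Analysis

Throughout this section, $\mathcal F$ is as in Assumption 3 and $(\rho,r)$ satisfies Condition 1.

**Theorem 1.** *Suppose that $\mathcal F$ lies in a finite-dimensional subspace of $C(U)$. The following statements are equivalent.*

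(i) *For every rival pair $(f,g)$ and every $\eta>0$,*
$$\sum_{k=1}^\infty W_k^\eta(f,g)=\infty. \tag{11}$$

(ii) *The specification $(\rho,r)$ is attainable.*

(iii) *Some controller achieves* (3) *almost surely on every static plant with cost in $\mathcal F$ and standard normal noise.*

(iv) *For some $p>1/2$, some controller achieves* (3) *with probability at least $p$ on every admissible plant with at most two states and standard normal noise.*

*Each of* (ii)–(iv) *implies* (i) *even if $\mathcal F$ is not finite-dimensional.*

Call $\mathcal F$ *smooth* if each member is the restriction of a function in $C^\infty(\mathbb R^m)$ whose derivatives of each order have at most polynomial growth. The *contact order* $\theta\in[0,\infty]$ of $\mathcal F$ is the supremum of those $t>0$ for which some rival pair and some $c>0$ satisfy

$$|f-g|\le c\,\Delta_f^{\,t}\quad\text{on }\{\Delta_f<1/c\}. \tag{12}$$

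We set $\theta=0$ if there is no such $t$.

**Theorem 2.** *Let $\mathcal F$ be smooth.*

(a) *The specification $(\rho,r)$ is attainable if there is $\gamma>0$ such that $\limsup_kk^{-\gamma}\sum_{i\le k}W_i^\eta(f,g)=\infty$ for every rival pair and every $\eta>0$.*

(b) *Let $\rho_k=k^{-\kappa}$ and $r_k=k^{-\lambda}$, with $0<\kappa\le\lambda<1/2$. The specification is attainable if*
$$\lambda+(2\theta-1)\kappa<1.$$
*If the left side exceeds one, statements* (ii)–(iv) *of Theorem* 1 *all fail.*

Both positive results follow from one proposition.

**Proposition 3.** *Under Conditions* 1 *and* 2, *the controller of Section* 3 *achieves* (3) *almost surely on every admissible plant.*

**Proof.** By Lemma A.1, the following hold almost surely for all large $n$ and $j$:

$$|\hat Q_n-Q|\le n^{-2}(\bar r_n+a_n)\quad\text{on }S_n, \tag{13}$$

$$\|Q-\tilde Q_N\|_N\le jd_N^2\quad\text{at every checkpoint }N\text{ of epoch }j. \tag{14}$$

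Fix such a sample path. All statements below concern sufficiently large indices. In particular, $Q\in K_j$ and $\bar r_n\le2\bar r_{n+1}$.

*Step 1: the loss estimates have small relative error.* Put
$$q_n=\min_{S_n}Q,\qquad D_n=Q-q_n,\qquad b_n=\max_{S_n}(a_n-2D_n)\ge0,\qquad s_n=\frac{\bar r_n+b_n}{n^2}.$$
By (13), $|\hat Q_n-Q|\le2n^{-2}D_n+s_n$ on $S_n$. Consequently,

$$|\ell_n-q_n|\le s_n,\qquad |\hat Q_n-\ell_n-D_n|\le2n^{-2}D_n+2s_n\quad\text{on }S_n. \tag{15}$$

Suppose that no reset follows stage $n$. Evaluating (15) at $\hat u_{n+1}\in S_{n+1}$ gives $q_{n+1}\le q_n+4s_n$. On $S_{n+1}$ we then have
$$a_{n+1}\le2D_n+2s_n\le2D_{n+1}+10s_n.$$
If a reset does follow, then $b_{n+1}=0$. In both cases,
$$\frac{b_{n+1}}{\bar r_{n+1}}\le\frac{20}{n^2}\Big(1+\frac{b_n}{\bar r_n}\Big).$$
Hence $b_n\le\bar r_n$ eventually. Together with (15), this gives, on $S_n$,

$$p_n\ge\frac{\bar r_n}{2(\bar r_n+D_n)},\qquad |\ell_n-q_n|\le\frac1n,\qquad |\hat Q_n-\ell_n-D_n|\le\frac{\bar r_{n+1}+D_n}{3(n+1)}. \tag{16}$$

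Let $u\in S_n$ satisfy $D_n(u)<(1+1/j(n+1))\bar\rho_{n+1}$. The last error in (16) is then at most $\bar\rho_{n+1}/j(n+1)$, so (7) retains $u$. In particular, $q_{n+1}=q_n$ unless a reset occurs.

*Step 2: there are finitely many resets.* Call stage $n$ *complete* if
$$S_n\supset\{\Delta_Q<(1+1/j(n))\bar\rho_n\}.$$
A late stage that follows a reset is complete, by Assumption 3. By Step 1, all subsequent stages are complete too. It suffices to show that a late epoch consisting of complete stages cannot end in a reset.

Suppose that such an epoch $j$ ends in a reset, triggered by $g\in K_j$. Throughout the epoch, $q_n=Q^*$. Thus (10) and (16) give $g^*\le Q^*-1/j$.

Put $h=Q-g$. By (10) and (14), $\|h\|_N\le2jd_N^2$ at each checkpoint. The same bound holds at every stage $N$ of the epoch, since the next checkpoint has the same dimension and a seminorm at least as large.

By (8), $h$ is within $2j2^{-n}$ of an element of $V_n$, uniformly on $U_n$. Applying (6) to that element yields
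$$2^{n/2}\sqrt{p_n}\,|h|\le2d_n|h|_n+6jd_n2^{-n/2}\quad\text{on }S_n.$$
Completeness and the first inequality in (16) now imply
$$2^nW^{1/j}_{2^{n+1}}(Q,g)\le2^{n+1}\max_{S_n}p_nh^2\le16d_n^2|h|_n^2+144j^2d_n^22^{-n}.$$
For every $N$ in the epoch, the sum in (9) is therefore at most
$$16d_N^2\|h\|_N^2+144j^2d_N^2\le208j^2d_N^6.$$
This contradicts (9).

*Step 3: the retained minimum is global.* By Steps 1 and 2, $q_n$ eventually equals a constant $q$, and $\ell_n\to q$. If $q>Q^*$, then (14) shows that $g=Q$ satisfies (10) in every late epoch. This contradicts Step 2, so $q=Q^*$.

*Step 4: both targets are met.* For large $n$, (16) now gives
$$|a_n-\Delta_Q|\le\frac{\bar r_n+\Delta_Q}{3n}\quad\text{on }S_n.$$
With (7), this implies $\Delta_Q\le(1+o(1))\bar\rho_n$ on $S_n$. Every input $u_k$ of stage $n$ lies in $S_n$, and $\bar\rho_n\le\rho_k$. The first part of (3) follows.

The same estimate gives $\Delta_Q\le2(\bar r_n+a_n)=2\bar r_n/p_n$ on $S_n$. By (A.1), $T_np_n\ge1$ eventually, so $t_{n,i}\le2T_np_n(v_{n,i})$. Each of the $2d_n$ holds thus incurs a total loss of at most $4T_n\bar r_n$. Each step at $\hat u_n$ incurs at most $2\bar r_n$. The loss of stage $n$ is at most $6\cdot2^n\bar r_n$.

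By Condition 1, $2^n\bar r_n$ eventually grows by a factor of at least $2^{1-\beta}$ per stage. For $k$ in stage $n$, the cumulative loss is therefore $O(2^n\bar r_n)=O(kr_k)$. □

**Proof of Theorem 1.** Assume (i), and let every $V_n$ equal one nonzero finite-dimensional space containing $\mathcal F$. Condition 2 holds, so Proposition 3 gives (ii). Clearly (ii) implies (iii) and (iv).

Conversely, suppose that $\sum_kW_k^\eta(f,g)<\infty$ for some rival pair and some $\eta$. By monotonicity, $\sum_n2^nW^\eta_{2^n}(f,g)<\infty$. If an input sequence satisfies (3) with $Q=f$, then for large $n$,
$$\sum_{2^n\le k<2^{n+1}}(f-g)^2(u_k)\le W_{2^n}^\eta\sum_{2^n\le k<2^{n+1}}\Big(1+\frac{\Delta_f(u_k)}{r_{2^n}}\Big)=O(2^nW^\eta_{2^n}).$$
Success for $f$ therefore implies the event

$$E=\Big\{\sum_k(f-g)^2(u_k)<\infty\Big\}. \tag{17}$$

On $E$ we have $\liminf_kg(u_k)\ge f^*>g^*$, so $E$ implies failure for $g$.

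Apply Lemma A.3 to the static plant with cost $f$. By part (a), a controller that succeeds almost surely on this plant fails with positive probability on the static plant with cost $g$. This excludes (iii).

By part (b), if the success probability on the first plant is at least $p$, then the success probabilities on two-state plants with cost $g$ have infimum at most $1-p$. This excludes (iv). □

**Proof of Theorem 2.** (a) Choose $\delta>0$ with $6\delta\le\gamma$ and $3\delta<1-2\beta$. Let $V_n$ consist of the polynomials of degree at most $2^{\delta n/m}$, restricted to $U$. Then $d_n=O(2^{\delta n})$, and (5) holds.

Jackson's theorem states that a $C^s$ function $F$ on $[-1,1]^m$ is uniformly within $c_{s,m}d^{-s}\|F\|_{C^s}$ of a polynomial of degree at most $d$; see [19]. Apply it to $F(u)=f(nu)$ with $s>m/\delta$. The norm of $F$ grows at most polynomially in $n$, so $\operatorname{dist}_n(f)=O(2^{-n})$. Proposition 3 applies.

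(b) Suppose that the stated inequality holds. Choose $t>\theta$ such that $\gamma_0=1-\lambda-(2t-1)\kappa>0$, and fix a rival pair. For infinitely many $k$, some $u$ satisfies
$$\Delta_f(u)<\rho_k,\qquad |f(u)-g(u)|\ge\rho_k^t.$$
Otherwise (12) would hold, since $\rho_k/\rho_{k+1}$ is bounded. For these $k$,
$$\sum_{i\le k}W_i^\eta\ge kW_k^\eta\ge\tfrac12kr_k\rho_k^{2t-1}=\tfrac12k^{\gamma_0}.$$
Part (a) applies with $\gamma=\gamma_0/2$.

If the left side exceeds one, some rival pair satisfies (12) with $t>1/2$ and $\lambda+(2t-1)\kappa>1$. For this pair, $W_k^1=O(r_k\rho_k^{2t-1})$ is summable. The last assertion of Theorem 1 finishes the proof. □

The next result is a pathwise form of the familiar square-root lower bound for cumulative loss; compare [20].

**Proposition 4.** *Suppose that $\mathcal F$ contains $f_\tau(u)=\|u-\tau\|^2$ for uncountably many $\tau\in U$. If $\lambda>1/2$, no controller has average loss $O(k^{-\lambda})$ almost surely on all the corresponding static plants with standard normal noise.*

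**Proof.** Suppose otherwise, and put
$$E_\tau^k=\Big\{\sum_{i\le k}f_\tau(u_i)\le Mk^{1-\lambda}\Big\}.$$
For some integer $M$, uncountably many $\tau$ satisfy $\mathrm P_\tau(E_\tau^k)\ge0.9$ for all $k$. Choose two of them, $\tau$ and $\tau'$, at an arbitrarily small distance $s>0$. Let $k=\lceil(8M/s^2)^{1/\lambda}\rceil$.

Since $s^2\le2f_\tau+2f_{\tau'}$, the events $E_\tau^k$ and $E_{\tau'}^k$ are disjoint. On $E_\tau^k$,
$$\sum_{i\le k}(f_\tau-f_{\tau'})^2(u_i)\le8s^2Mk^{1-\lambda}+2ks^4=O(s^{4-2/\lambda}).$$
Lemma A.2 gives $\mathrm P_{\tau'}(E_\tau^k)\ge0.9-o(1)$ as $s\to0$. This contradicts $\mathrm P_{\tau'}(E_{\tau'}^k)\ge0.9$. □

## 5. Examples

### 5.1. *Polynomial Hammerstein systems*

Let $\mathcal P_\mu(U)$ be the class of polynomials of degree at most $\mu$ that are bounded below on $U$ and satisfy the sublevel condition of Assumption 3. It is a countable union of compact sets, obtained by bounding the coefficients and imposing the first condition in (8).

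**Corollary 5.** *Let $(\rho,r)$ satisfy Condition* 1.

(a) *If $U=\mathbb R^m$ and $\mu\ge4$ is even, then $(\rho,r)$ is attainable for $\mathcal P_\mu(U)$ if and only if*
$$\sum_kr_k\rho_k^{\mu-1}=\infty.$$

(b) *If $U$ is compact and convex with nonempty interior, and $\mu\ge1$, the criterion is*
$$\sum_kr_k\rho_k^{2\mu-1}=\infty.$$

**Proof.** For a rival pair, let $u^*$ minimize $f$ and let $v$ minimize $g$. Put

$$u(s)=u^*+s(v-u^*),\qquad \phi(s)=(f-g)(u(s)). \tag{18}$$

The polynomial $\phi$ has degree at most $\mu$, and $\phi(1)>0$. Hence $|\phi(s)|\ge cs^\mu$ for small $s>0$.

In case (a), $\Delta_f(u(s))=O(s^2)$. Taking $s$ to be a small multiple of $\sqrt{\rho_k}$ gives $W_k^\eta\ge c'r_k\rho_k^{\mu-1}$ for large $k$. In case (b), $\Delta_f(u(s))=O(s)$, and a small multiple of $\rho_k$ gives $W_k^\eta\ge c'r_k\rho_k^{2\mu-1}$. Sufficiency follows from Theorem 1.

For necessity in (a), call a polynomial $f$ of degree $\mu$ *regular* if it has the following properties:

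- It has a unique minimizer $u^*$, with positive definite Hessian.
- Its leading form $f_\mu$ is positive definite.
- Its expansion about $u^*$ has a nonzero part of degree $\mu-1$.

One example is $\|u\|^2+u_1^{\mu-1}+\|u\|^\mu$, where $u_1$ denotes the first coordinate. For a regular $f$ and $\varepsilon>0$, the polynomial
$$g(u)=f(u)-(1-\varepsilon)f_\mu(u-u^*)$$
is coercive. As $\varepsilon\to0$, it converges pointwise to a polynomial of odd degree, which is unbounded below. Thus $g^*<f^*$ for small $\varepsilon$. Moreover,

$$|f(u)-g(u)|\le c\|u-u^*\|^\mu. \tag{19}$$

Hence (12) holds with $t=\mu/2$, and $W_k^1=O(r_k\rho_k^{\mu-1})$.

For necessity in (b), take an affine $f$ with $f(U)=[0,1]$ and put $g=f-2f^\mu$. This is a rival pair with $W_k^1=O(r_k\rho_k^{2\mu-1})$. □

In case (a), the specification with $\rho_k=r_k=(k\ln k)^{-1/\mu}$ for large $k$ is attainable, while the one with $(k\ln^2k)^{-1/\mu}$ is not. The criterion does not depend on $m$.

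The quartic class contains the Himmelblau and Rosenbrock functions used in [1]. For this class, the attainable exponents in the range $0<\kappa\le\lambda<1/2$ are exactly those with $\lambda+3\kappa\le1$.

**Remark 4.** The obstruction is present at every regular cost. Suppose that a controller achieves $Q(u_k)\to Q^*$ almost surely on all plants admissible for $\mathcal P_\mu(\mathbb R^m)$. By (19) and Lemma A.3(a), on every such plant with a regular cost and standard normal noise,
$$\sum_k\|u_k-u^*\|^{2\mu}=\infty\quad\text{a.s.}$$
Conversely, the attainable choice $\rho_k=r_k=k^{-1/\mu}$ gives $\|u_k-u^*\|=O(k^{-1/(2\mu)})$. The critical decay exponent for the total input perturbation is therefore $1/(2\mu)$. For comparison, Condition 2 of [1] permits dither exponents up to $1/(1+\mu)$.

### 5.2. *Source seeking and pseudo-convex costs*

Consider the fields produced on $\mathbb R^m$ by at most $L$ Gaussian sources with unknown strengths and positions:
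$$f(u)=-\sum_{i=1}^Lw_ie^{-\|u-y_i\|^2},\qquad w_i\ge0,\quad\sum_iw_i>0.$$
This class is smooth and satisfies Assumption 3, but it spans an infinite-dimensional space.

**Corollary 6.** *For this class, $\theta=L-\frac12$. In the range $0<\kappa\le\lambda<1/2$, the exponents are attainable if $\lambda+2(L-1)\kappa<1$, and are not attainable if $\lambda+2(L-1)\kappa>1$.*

**Proof.** For a rival pair, the function $\phi$ in (18) is a positive factor times a nonzero sum of at most $2L$ real exponentials. By the Vandermonde determinant, it vanishes at zero to order at most $2L-1$. Since $\Delta_f(u(s))=O(s^2)$, we get $\theta\le L-\frac12$.

For the reverse inequality, take a symmetric probability measure $\pi$ with exactly $L$ atoms in $[-\frac12,\frac12]$. Set
$$f(u)=-e^{-\|u\|^2}\int e^{2yu_1}\,d\pi(y).$$
The integral is at most $\cosh u_1\le e^{u_1^2/2}$. Hence $f^*=-1$ and $\Delta_f(u)\ge1-e^{-\|u\|^2/2}$.

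Let $P_0,\dots,P_{L-1}$ be the orthonormal polynomials of $\pi$. We use a classical quadrature theorem [21, Ch. 1]. If $P_{L-1}(y)\ne0$, there is a positive measure $\pi'$ with $L$ atoms that has the same moments as $\pi$ up to order $2L-2$ and has mass $1/\sum_{i<L}P_i(y)^2$ at $y$.

Define $g$ from $\pi'$ in the same way as $f$. Then $g^*\le-e^{y^2}/\sum_{i<L}P_i(y)^2<-1$ for large $y$. The matching moments give $|f(u)-g(u)|=O(\|u\|^{2L-1})$ near zero. Thus (12) holds with $t=L-\frac12$, and Theorem 2 applies. □

**Remark 5.** For smooth pseudo-convex classes on $\mathbb R^m$, we have $\theta\le1/2$. Indeed, at a minimizer of $f$, a rival $g$ has either a different value or a nonzero gradient. All exponents $0<\kappa\le\lambda<1/2$ are then attainable. This explains why the trade-off does not appear for smooth convex costs.

### 5.3. *The exact test can fail in infinite dimension*

Let $U=[0,1]$, $f(u)=u$, $k_i=2^{i^2}$ and $s_i=(3/4)^i$. Put $\rho_1=r_1=1$, and $\rho_k=r_k=s_i$ for $k_{i-1}<k\le k_i$. Condition 1 holds.

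For each $i\ge1$, divide $(0.8s_i,s_i)$ into $i^2$ equal intervals. In each interval, place a rescaled copy of a fixed nonnegative smooth bump, with height $k_i^{-1/2}$. Fix a smooth $\psi\ge0$ that vanishes on $[0,0.9]$ and has $\psi(1)=2$. For each selection $\omega$ of one bump per level $i$, let $g_\omega$ be $f-\psi$ plus the selected bumps.

The class consisting of $f$ and all the $g_\omega$ is compact and smooth. Its only rival pairs are $(f,g_\omega)$. They pass the test (11), because $W_k^\eta\ge1/(2k_i)$ for $k_{i-1}<k\le k_i$.

Now take any input sequence that satisfies (3) for $f$. For large $k\in(k_{i-1},k_i]$, it can meet only bumps of level $i$ or higher. If the bumps are selected independently and uniformly, the mean of $(f-g_\omega)^2(u_k)$ is at most $1/(i^2k_i)$. These bounds are summable over $k$.

Suppose that a controller succeeds almost surely on the static plant with cost $f$ and standard normal noise. By Fubini's theorem, the event (17) then has probability one for some $g=g_\omega$. By Lemma A.3(a), the controller fails with positive probability for this cost. Thus finite dimension cannot simply be dropped from Theorem 1.

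## 6. Concluding Remarks

For linearly parameterized cost classes and targets satisfying Condition 1, the series (11) decides how fast global extremum seeking can settle at a given average loss. The same specifications are attainable under unknown stable dynamics as for a static plant. The dynamics do strengthen the obstruction: when the test fails, no confidence level above $1/2$ can be guaranteed. For smooth classes, one contact order determines the attainable power laws, apart from a boundary line.

The controller needs a known cost class and solves nonconvex subproblems, and we give no bound on the time of its last reset. The analysis also uses independence of the noise. Efficient implementations and the exact test under colored noise are left open.

## Appendix A. Noise Analysis

Constants denoted by $c$ are positive and deterministic. They may depend on the plant and change from line to line.

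**Lemma A.1.** *Under the hypotheses of Proposition* 3, *the bounds* (13) *and* (14) *hold almost surely for all large $n$ and $j$.*

**Proof.** By construction, $a_n\le3\rho_1$ on $S_n$. Condition 1 gives $\bar r_n\ge c2^{-\beta n}$. Therefore

$$t_{n,i}\ge T_np_n(v_{n,i})\ge c\,2^{(1-\beta)n}/d_n. \tag{A.1}$$

All inputs up to the end of stage $n$ lie in $U_n$. Assumption 1 thus gives $\|x_k\|\le cn^\nu$ up to that time. If $v$ is held from time $k+1$ on, then
$$Cx_{k+s}-Q(v)=CA^s\big(x_k-(I-A)^{-1}BJ(v)\big).$$
The absolute values of these transients sum to at most $cn^\nu$. We can therefore write
$$\sqrt{t_{n,i}}\,\big(Y_{n,i}-Q(v_{n,i})\big)=\zeta_{n,i}+\chi_{n,i}.$$
Here $\zeta_{n,i}$ is the sum of the noise over the hold, divided by $\sqrt{t_{n,i}}$. The term $\chi_{n,i}$ collects the transient and the rounding error. By (A.1),

$$\sum_i\chi_{n,i}^2\le c\,n^{2\nu}d_n^2\,2^{-(1-\beta)n}+c\,2^{-n}. \tag{A.2}$$

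The right side is summable in $n$. The second pass has the same decomposition, with terms $\zeta'_{n,i}$ and $\chi'_{n,i}$.

*Proof of* (13). The design of stage $n$ is determined before the stage starts, so $\mathrm E\zeta_{n,i}^2\le\sigma^2$. Choose $Q_n\in V_n$ with $\max_{U_n}|Q-Q_n|\le c2^{-n}$. Least squares is an orthogonal projection, so
$$\mathrm E|\hat Q_n-Q_n|_n^2\le cd_n.$$
By Markov's inequality and the Borel–Cantelli lemma, $|\hat Q_n-Q_n|_n^2\le n^2d_n$ eventually, almost surely. From (6) and $p_n\le1$, we obtain
$$p_n|\hat Q_n-Q|\le2nd_n^{3/2}2^{-n/2}+c2^{-n}\quad\text{on }S_n.$$
Since $3\delta<1-2\beta$, the right side is eventually at most $n^{-2}\bar r_n$. This is (13).

*Proof of* (14). Fix an epoch $j$ and a stage $N$ in it. Let $\mathcal G$ be generated by the noise before the epoch and the noise in its first-pass slots. The slots occupy deterministic sets of times.

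Every input, design point and hold length of the epoch is $\mathcal G$-measurable. This follows by induction over the stages, because the state depends only on the inputs and (7) uses only first-pass data. Conditionally on $\mathcal G$, the variables $\zeta'_{n,i}$ of the epoch are therefore independent and centered, with variances at most $\sigma^2$.

Identify a function $h$ with the vector $(\sqrt{t_{n,i}}\,h(v_{n,i}))$ over the stages $n_{j-1}<n\le N$. Let $\Pi$ be the orthogonal projection onto the image of $V_N$. It is $\mathcal G$-measurable and has rank at most $d_N$. Hence
$$\mathrm E\big[\|\Pi\zeta'\|^2\mid\mathcal G\big]\le\sigma^2d_N.$$
Moreover,
$$\|Q-\tilde Q_N\|_N\le\|Q-Q_N\|_N+\|\Pi\zeta'\|+\|\chi'\|.$$
The first term is $O(2^{-N/2})$, and the last is bounded by a constant, by (A.2). Thus $\mathrm E\|Q-\tilde Q_N\|_N^2\le cd_N$, regardless of the length of the epoch.

The checkpoints of an epoch are deterministic and have distinct dimensions. By Markov's inequality, (14) fails in epoch $j$ with probability at most $cj^{-2}\sum_{d\ge1}d^{-3}$. The Borel–Cantelli lemma completes the proof. □

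**Lemma A.2.** *Apply one controller to two plants with standard normal noise, and let $\mathrm P,\mathrm P'$ be the laws of the trajectories. Let $\xi_k$ be the second plant's noise-free output minus the first's, viewed as a function of $u_1,\dots,u_k$. Let $T\le\infty$ and $R<\infty$. If an event $H$ is determined by the first $T$ steps and $\sum_{k\le T}\xi_k^2\le R$ on $H$, then*
$$\mathrm P'(H)\ge\mathrm P(H)-\tfrac12\sqrt R.$$
*Moreover, $\mathrm P(H)>0$ implies $\mathrm P'(H)>0$.*

**Proof.** Form a third system by adding $\xi_k\mathbf 1\{\sum_{i\le k}\xi_i^2\le R\}$ to the output of the first plant. Denote its law by $\mathrm P''$. With the same noise and seed, it agrees with the second plant until the sum first exceeds $R$, including the input at that time. Hence $\mathrm P''(H)=\mathrm P'(H)$.

The chain rule for relative entropy gives $\mathrm{KL}(\mathrm P\,\|\,\mathrm P'')\le R/2$. Pinsker's inequality yields the first claim. Finite relative entropy implies $\mathrm P\ll\mathrm P''$, which yields the second. □

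**Lemma A.3 (A slow sensor mode).** *Consider an admissible plant with cost $f$ and standard normal noise, and let $g\in\mathcal F$. For $0<\varepsilon\le1$, add to its output the extra state*
$$\xi_k=(1-\varepsilon)\xi_{k-1}+\varepsilon\,(g-f)(u_k),\qquad\xi_0=0.$$
*The new plant is admissible and has cost $g$. For any controller, let $\mathrm P$ and $\mathrm P_\varepsilon$ be the laws for the two plants, and let $E$ be the event* (17). *Then:*

(a) *$\mathrm P(E)>0$ implies $\mathrm P_1(E)>0$.*

(b) *$\liminf_{\varepsilon\to0}\mathrm P_\varepsilon(E)\ge\mathrm P(E)$.*

**Proof.** The new nonlinear block is $(J,g-f)$. The added mode is stable and has unit steady-state gain, which proves the first assertion.

For $\varepsilon=1$ we have $\xi_k=(g-f)(u_k)$. Part (a) follows from Lemma A.2, applied to $H=\{\sum_k\xi_k^2\le R\}$ with $R$ large.

The frequency response $\varepsilon/(1-(1-\varepsilon)e^{-\mathrm i\omega})$ has modulus at most one. It tends to zero with $\varepsilon$ for $0<|\omega|\le\pi$. By Parseval's identity and dominated convergence, $\sum_k\xi_k^2\to0$ as $\varepsilon\to0$ for each fixed input sequence in $E$.

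For every $R>0$, Lemma A.2 therefore gives
$$\mathrm P_\varepsilon(E)\ge\mathrm P\Big(E\cap\Big\{\sum_k\xi_k^2\le R\Big\}\Big)-\tfrac12\sqrt R\ \longrightarrow\ \mathrm P(E)-\tfrac12\sqrt R.$$
Letting $R\to0$ proves (b). □
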